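# Rigid Packings in Three Dimensions, and the Approximability of Knapsack with Unlimited Supply

Claude

*Autonomous unpublished manuscript*

**Abstract.** The structural lemma of Bansal, Caprara, Jansen, Prädel and Sviridenko implies that, when rectangles are available in unlimited supply, a bounded number of item types suffices to fill a bin almost optimally. We show that this is false for boxes. There are a constant $\varepsilon_0>0$ and instances of 3-dimensional knapsack with unlimited supply, without rotations, in which every packing within a factor $1-\varepsilon_0$ of the optimum uses a constant fraction of all the types. Moreover, under the Exponential Time Hypothesis, the problem has no polynomial-time approximation scheme. Both results hold with unary input and with profit to volume ratios in a bounded range. They follow from a lemma that embeds systems of constraints into stacks of thin plates, which a monotone expander locks in place.

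## 1 Introduction

In the cutting problems of Gilmore and Gomory [10], a pattern may contain any number of copies of each item type. Finding the most profitable pattern is the geometric knapsack problem with unlimited supply. In two dimensions, the structural lemma of Bansal, Caprara, Jansen, Prädel and Sviridenko [3] yields an approximation scheme for it, at least for unary input. It also shows that a near-optimal pattern needs only a constant number of types.

We ask whether these two facts survive in three dimensions. There is reason to expect so. The known hardness proof for 3-dimensional knapsack [7] starts from a matching problem and needs each item to be available only once. With unlimited supply, it seems that a long run of thin items could be replaced by copies of its best member, after deleting a few items to make room.

We show that both facts fail. Two perpendicular stacks of thin plates can meet along a staircase, and then a plate that is too long forces a plate of the other stack to be too short. In the plane such corners are arranged in paths and cycles, as in the corridors of [2]. In space, one edge of a stack can meet several stacks side by side. We use this to make a wrong length spread along the edges of an expander. As a result, almost every plate in a near-optimal packing must have the length intended for its position.

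**Basic notions:** An instance $I$ of *3-Dim Unbounded Knapsack* consists of a box, the *bin*, and $n$ *types* of boxes, each with a positive profit. A *packing* places any number of translated copies of each type in the bin, with disjoint interiors. The largest profit of a packing is $\mathrm{opt}(I)$. The *range* of $I$ is the largest profit/volume ratio of a type divided by the smallest. The input is *unary* if all sides and profits are integers written in unary.

We write $[n]=\{1,\dots,n\}$. The words *increasing* and *decreasing* are meant strictly. The Exponential Time Hypothesis (ETH) [11] says that 3-SAT formulas of size $\nu$ cannot be decided in time $2^{o(\nu)}$.

**State-of-the-art:** With limited supply, 3-dimensional knapsack has no polynomial-time approximation scheme (PTAS) unless P = NP [7]. It has a $(139/29+\varepsilon)$-approximation [12], and a PTAS when the items and the bin are cubes [13]. Lower bounds for packings into few containers appear in [12,14], again for limited supply. With unlimited supply and guillotine cuts, the problem is solved exactly by pseudo-polynomial dynamic programming [16]. We know of no earlier result that excludes a PTAS with unlimited supply in any fixed dimension.

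For comparison, we record what [3] gives in the plane.

**Observation 1 (from [3]).** *2-Dim Unbounded Knapsack with unary input has a PTAS. Every instance has a packing of profit at least $(1-\varepsilon)\,\mathrm{opt}$ whose number of types is bounded in terms of $\varepsilon$ alone.*

Indeed, a grid of copies of the type with the best ratio covers at least a quarter of the bin. So the range can be cut to $4/\varepsilon$ at a loss of $\varepsilon\,\mathrm{opt}$, and Theorem 1 of [3] applies. For the second claim, run the algorithm of [3, Section 3] on the items of an optimal packing. Its output consists of boundedly many regions, each holding one item, a stack of thin items, or small items. Refilling each region with copies of its most efficient type loses $O(\varepsilon)\,\mathrm{opt}$.

**Our results:** A *monotone system of degree $k$* consists of

- positions $p\in[m]$, each with a nonempty list $L_p\subseteq\{-\Lambda,\dots,\Lambda\}$, where $\Lambda\ge1$;
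- increasing partial maps $\varphi_0,\varphi_1,\dots,\varphi_k$ from $[m]$ to $[m]$;
- a set $S_p\subseteq\{-2\Lambda,\dots,2\Lambda\}$ for each $p$ in the domain of $\varphi_0$.

A *labeling* chooses $\ell_p\in L_p$ for every $p$. The constraints, imposed wherever the maps are defined, are
$$\ell_p-\ell_{\varphi_0(p)}\in S_p,\qquad \ell_p=\ell_{\varphi_j(p)}\quad(j\in[k]).$$
Our main lemma says that one bin can simulate such a system.

**Lemma 1 (Embedding lemma).** *For every $k$ there are positive constants $\varepsilon_1,c_1,r,m_0$ with the following property. Given a monotone system of degree $k$ with $m\ge m_0$, one can compute, in time polynomial in $m$ and $\Lambda$, a number $V$ and a unary instance $I$ with $O(m\Lambda)$ types and range at most $r$, such that:*

*(i) $\mathrm{opt}(I)\le V$, with equality if some labeling satisfies all constraints;*

*(ii) if a packing has profit at least $(1-\varepsilon)V$, where $0\le\varepsilon\le\varepsilon_1$, then it uses at least $m$ types, and some labeling violates at most $c_1(\varepsilon m+1)$ constraints.*

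The first consequence is unconditional.

**Theorem 1.** *There are constants $\varepsilon_0>0$ and $r$, and instances of 3-Dim Unbounded Knapsack of range at most $r$ with an arbitrarily large number $n$ of types, in which every packing of profit at least $(1-\varepsilon_0)\,\mathrm{opt}$ uses at least $\varepsilon_0n$ types.*

This limits what sparse patterns can achieve in cutting stock, where given numbers of copies of each type must be packed into few bins.

**Corollary 1.** *For these types and every integer $T\ge1$, there are demands that fit into $T$ bins but need at least $T/(1-\varepsilon_0)$ bins, even fractionally, if each pattern has fewer than $\varepsilon_0n$ types.*

The second consequence concerns all algorithms.

**Theorem 2.** *There are constants $\varepsilon_0>0$ and $r$ such that, under ETH, no polynomial-time algorithm approximates 3-Dim Unbounded Knapsack within $1-\varepsilon_0$, even on unary instances of range at most $r$. The same holds for running time $|I|^{O(\log^{1-\eta}|I|)}$, for every fixed $\eta>0$.*

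Rescaling the axes makes the bin a cube. The results also hold with orthogonal rotations if the bin may be any box. To see this, take an integer $T$ larger than all sides and stretch two axes by $T^2$ and $T$, so that no item can be turned.

Our constants are absolute, but $\varepsilon_0$ is very small. We do not prove hardness assuming only P $\ne$ NP, nor for profits equal to volumes.

We go from the consequences to the construction. Section 2 derives the theorems from Lemma 1. Section 3 proves that lemma using a cavity of prescribed shape, and Section 4 shows how to force the cavity.

**Monotone expanders:** We use the following theorem twice. For background and other applications, see [8,9].

**Theorem 3 (Bourgain [5], Bourgain and Yehudayoff [6]).** *There are constants $d$ and $\gamma>0$ such that, for every large $N$, one can construct in time polynomial in $N$ increasing partial maps $\pi_1,\dots,\pi_d$ from $[N]$ to $[N]$ with $|\bigcup_j\pi_j(A)|\ge(1+\gamma)|A|$ for all $A\subseteq[N]$ with $|A|\le N/2$.*

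## 2 Consequences of the Embedding Lemma

*Proof of Theorem 1 and Corollary 1.* Apply Lemma 1 to a system with $\Lambda=1$ and no constraints. Then $\mathrm{opt}(I)=V$ and $n=O(m)$, and every packing of profit at least $(1-\varepsilon_1)V$ uses at least $m$ types.

For the corollary, demand $T$ times the contents of an optimal packing. The demand has total profit $TV$, and each permitted pattern supplies less than $(1-\varepsilon_0)V$. ∎

A *free game* has questions $x,y\in[q]$, answers $a,b\in\{0,\dots,s-1\}$, and a set of winning pairs $(a,b)$ for each $(x,y)$. Its *value* is the largest fraction of pairs $(x,y)$ won by strategies $a(x),b(y)$. Using the same sets for both players, with $q$ large, is no restriction: one can replicate questions and add losing answers.

**Theorem 4 (Aaronson, Impagliazzo and Moshkovitz [1, Theorem 6 and Section 3.1]).** *For some constant $\beta>0$, a 3-SAT formula of size $\nu$ can be transformed in time $2^{\tilde O(\sqrt\nu)}$ into a free game whose value is $1$ if the formula is satisfiable, and at most $1-\beta$ otherwise.*

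*Proof of Theorem 2.* We turn the game into a monotone system of degree $d$, enforcing consistency by expanders as in [15]. The $m=2q^2$ positions are the triples $(1,x,y)$ and $(2,x,y)$, in lexicographic order. Their lists are $\{0,s,\dots,(s-1)s\}$ and $\{0,-1,\dots,-(s-1)\}$, respectively. With the maps $\pi_j$ of Theorem 3 on $[q]$, set
$$\varphi_0(1,x,y)=(2,x,y),\qquad \varphi_j(1,x,y)=(1,x,\pi_j(y)),\qquad \varphi_j(2,x,y)=(2,\pi_j(x),y).$$
All these maps are increasing. Let $S_{(1,x,y)}$ consist of the numbers $sa+b$ for which $(a,b)$ wins on $(x,y)$. If the value is 1, the labels $s\,a(x)$ and $-b(y)$ satisfy all constraints.

Conversely, suppose a labeling violates $w$ constraints. Let $s\,a(x)$ be a most frequent label in the group $(1,x,\cdot)$, and $-b(y)$ a most frequent label in the group $(2,\cdot,y)$. Any other label occupies a set $A$ of at most half the positions of its group. By Theorem 3, at least $\gamma|A|$ violated constraints start in $A$. So at most $w/\gamma$ positions deviate from the chosen labels, and the strategies lose on at most $w+w/\gamma$ pairs. For an unsatisfiable formula this gives $w\ge\beta\gamma q^2/(1+\gamma)$.

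Choose the constant $\varepsilon_0\le\varepsilon_1$ so that $c_1(\varepsilon_0m+1)$ is below this bound for large $q$. By Lemma 1, satisfiable formulas give $\mathrm{opt}(I)=V$, and unsatisfiable ones give $\mathrm{opt}(I)<(1-\varepsilon_0)V$. Since $\log|I|=\tilde O(\sqrt\nu)$, an algorithm as in the theorem would decide 3-SAT in time $2^{o(\nu)}$. ∎

## 3 Proof of the Embedding Lemma

Constants in this section depend only on $k$. Put
$$N=200(m+1),\qquad h=1/N,\qquad i^*=N+1-i.$$
The instance has large types, called *blocks*, and thin types, called *plates*. The blocks only serve to leave a cavity of the right shape. They come from the next lemma, proved in Section 4. The $z$-axis is vertical.

**Lemma 2 (Mould lemma).** *Let $K$ be a finite union of cubes of a unit grid such that, in each vertical column of the grid, the cubes of $K$ are consecutive. There are a bin $B\supseteq K$ and finitely many block types, with integer sides and positive integer profits, and an integer $P$ such that:*

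*(i) every packing of blocks has profit at most $P$, and one of profit $P$ leaves $K$ empty;*

*(ii) every packing of blocks of profit $P$ can be reflected so that each box in the free space with a horizontal side longer than 1 lies in $K$.*

**The cavity:** We start with a configuration of rectangles, called *sheets*. Let $t=d+k+4$. The *master* sheet is $X_0=[0,4t+4]^2\times\{0\}$. Its *entry side* is $y=0$ and its *exit side* is $x=0$. A *lane* is a copy of the following five sheets.

| Sheet | Rectangle | Entry side | Exit side |
|---|---|---|---|
| $X_1$ | $[0,1]\times\{0\}\times[0,2]$ | $z=0$ | $x=1$ |
| $X_2$ | $\{1\}\times[-2,0]\times[1,3]$ | $y=0$ | $z=3$ |
| $X_3$ | $[1,2]\times[-2,-1]\times\{3\}$ | $x=1$ | $x=2$ |
| $X_4$ | $\{2\}\times[-2,0]\times[3,4]$ | $z=3$ | $y=0$ |
| $X_5$ | $[2,3]\times\{0\}\times[0,4]$ | $x=2$ | $z=0$ |

The *upper lanes* are the translates by $(4j,0,0)$ for $j\in[t]$. The *lower lanes* are the images of the first $k+4$ upper lanes under $(x,y,z)\mapsto(y,x,-z)$. Thus upper lanes begin and end at the entry side of $X_0$, and lower lanes at its exit side. The following properties can be read off the table.

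- **(G1)** Two sheets meet only if they are consecutive in the sequence $X_0,X_1,\dots,X_5,X_0$ of some lane. They are then perpendicular and share a segment of an entry or exit side of each. We call this segment a *joint*.
- **(G2)** The neighbours of a sheet at its entry side and those at its exit side lie on opposite sides of its plane.
- **(G3)** Each vertical line meets the union of the sheets in a connected set, possibly empty.

In each sheet, move one side that is neither entry nor exit slightly inwards, by a rational amount, so that the areas $a_X$ become pairwise distinct. This preserves (G1)–(G3). Fix $\kappa>0$ such that any two areas differ by a factor of at least $(1+\kappa)^2$, and $\kappa\max_X a_X<\min_X a_X$. Then scale so that all coordinates are multiples of an integer $D\ge4$.

The *slab* of a sheet is the union of the unit cubes centred at its integer points. Take $D$ so large that the large face of the slab of $X$ has area at most $(1+\kappa)a_X$. Let $K$ be the union of the slabs. By (G3), Lemma 2 applies and gives $B$, $P$ and the blocks, all depending only on $k$.

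**Observation 2.** *A box in $K$ with two sides longer than 2 lies in one slab, and these two sides are parallel to its sheet.*

*Proof.* Say the long sides have directions $x$ and $y$. Consider the centres of the cubes that the interior of the box meets. A centre with $x,y\notin D\mathbb Z$ lies on a sheet normal to $z$, so it has $z\in D\mathbb Z$. Hence all centres are coplanar. Those with $x,y\notin D\mathbb Z$ are connected by steps of length at most 2, while coplanar sheets are at least $D$ apart. So they lie in the interior of one sheet. Every other centre differs from one of them by at most 1 in each coordinate, and therefore lies on that sheet too. ∎

**Slots and reaches:** Cut each slab, parallel to its sheet, into $N$ *slots* of thickness $h$. At a joint of $X$ and $Y$, number the slots of $X$ from 1 to $N$, starting on the side where $Y$ lies. By (G2), a slot with *entry number* $i$ has *exit number* $i^*$. Unless a joint or a side is specified, we use entry numbers.

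A *plate for $X$* is a thin box parallel to $X$. If $X\ne X_3$, the entry and exit sides of $X$ are perpendicular. The plate is longer than $X$ by $\lambda$ towards the entry side and by $\lambda'$ towards the exit side, where $\lambda,\lambda'\in[0,1]$. Placed in the slab of $X$, it penetrates the neighbouring slabs to depths at least $\lambda$ and $\lambda'$. Equality holds when it is pushed away from both sides. A plate for $X_3$ has the same long sides as $X_3$. It can slide, and its two depths add up to 1.

Each plate has an *index* $s\in[N]$. The index determines two *reaches*, which are the two depths measured in whole slots. They depend on a nondecreasing function $f:[N]\to[N+1]$ assigned to the lane, and on $g(b)=|\{a:f(a)\le b\}|$.

| Sheet | Entry reach | Exit reach |
|---|---|---|
| $X_0$ | $s-1$ | $N-s$ |
| $X_1,X_2,X_3$ | $s$ | $N-s$ |
| $X_4$ | $s$ | $f(s^*)-1$ |
| $X_5$ | $g(s)$ | $s^*$ |

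For $X_3$ there is a single type, and the index describes its position.

A slot is *regular* if it holds a plate for its sheet whose index equals its entry number. At a joint of $X$ and $Y$, let $\rho_X(i)$ be the reach there of a regular plate in the slot of $X$ numbered $i$ at that joint. Then
$$\text{for all } i,j\in[N],\ \text{exactly one of }\ \rho_X(i)\ge j\ \text{ and }\ \rho_Y(j)\ge i\ \text{ holds.}\tag{1}$$
Indeed, at the joint of $X_4$ and $X_5$ the two reaches are $f(i)-1$ and $g(j)$. At every other joint they are $i-1$ and $j$, up to exchanging $X$ and $Y$.

**The two kinds of lanes:** When describing a lane, we number the master slots at the side where the lane is attached.

The *lock* for an increasing partial map $\pi$ on $[N]$ has $f(a)=\pi(a')+1$, where $a'$ is the least element of the domain of $\pi$ with $a'\ge a$. If there is none, $f(a)=N+1$. We use upper locks for the identity and for the maps $\pi_1,\dots,\pi_d$ of Theorem 3, and one lower lock for the identity.

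A *wire* is given by a decreasing partial map $\psi$ on the master slots. Its domain and its image must each be a subset of $[20,N-20]$ with gaps of at least 50. We set
$$f(a)=\psi(i)^*+a-i-2\qquad(i\in\operatorname{dom}\psi,\ |a-i|\le10)\tag{2}$$
and extend $f$ to a nondecreasing function. The *path* of $i\in\operatorname{dom}\psi$ consists of seven slots:
$$X_0:i,\quad X_1:i,\quad X_2:N-i,\quad X_3:i+1,\quad X_4:N-i-1,\quad X_5:\psi(i)^*,\quad X_0:\psi(i).$$

A position $p$ of the system is represented by the master slots with entry numbers $u_p=100p$, $u_p+2$ and $v_p=u_p^*$. We use an upper and a lower wire for each of the $k+2$ decreasing maps
$$u_p\mapsto v_p,\qquad u_p+2\mapsto v_p,\qquad u_p\mapsto v_{\varphi_j(p)}\quad(j\in[k]).\tag{3}$$
We also use two *test wires*: an upper one for $u_p\mapsto v_{\varphi_0(p)}$, and a lower one for $u_p+2\mapsto v_{\varphi_0(p)}$. For a lower wire the map is rewritten in exit numbers, where it is again decreasing.

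**The plates:** As in [4], labels are stored in tiny perturbations of the sides. Let
$$\Delta=\frac{h^2}{4\operatorname{vol}(K)},\qquad \sigma=\frac{\Delta}{4\Lambda}.$$
A plate has thickness $h-2\Delta+\tau\sigma$ for an integer $\tau$. An end of reach $\rho$ is either *blunt*, with extra length $\rho h$, or *sharp with offset $\alpha$*, with extra length $\rho h+\Delta+\alpha\sigma$. For each sheet and index there is one type, with $\tau=0$ and blunt ends, apart from three exceptions.

- For $X_0$ and each index $s$, there is one type for each integer *label* $\ell$ with $|\ell|\le\Lambda$. If $s=u_p$, only labels in $L_p$ are allowed. Both ends are sharp, with entry offset $\ell$ and exit offset $-\ell$.
- For $X_2$ and $X_4$, and each index whose slot is on a path, there is one type for each label $\ell$ with $|\ell|\le\Lambda$. Both ends are sharp, with entry offset $-\ell$ and exit offset $\ell$.
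- For $X_1$ in a test wire, and the index whose slot is on the path belonging to $p$, there is one type for each $c\in S_p$. Only the entry end is sharp. In the upper wire its offset is $c$ and $\tau=-c$. In the lower wire its offset is $-c$ and $\tau=c$.

In all cases $|\alpha\sigma|,|\tau\sigma|\le\Delta/2$.

Every plate has volume at least $h$. A plate for $X$ gets profit $a_X^2h/W$, where $W$ is a fixed integer larger than $2\operatorname{vol}(B)\max_X a_X^2$. So the plates of any packing have total profit below $1/2$. Set
$$V=P+\sum_X a_X^2/W.$$
There are $O(m\Lambda)$ types. Every plate has volume and profit $\Theta(h)$, so the range is bounded. Multiplying lengths by $1/\sigma$ and profits by $WN$ gives polynomially bounded integers. We keep the unscaled values below.

We say that a sharp end of a regular plate with reach $\rho$ *approaches* slot $\rho+1$ of the neighbouring sheet, numbered at their joint. The table of reaches shows that each slot is approached from at most one slot on each side. It also shows that the slots approached from both sides are exactly these:

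- the slots of $X_1$, $X_3$ and $X_5$ on a path, approached from their two neighbours on that path;
- the master slots $u_p+1$ with $p\in\operatorname{dom}\varphi_0$, approached from the $X_1$ slots on the two test paths of $p$.

For the second case, note that these $X_1$ plates have entry reaches $u_p$ and $(u_p+2)^*=(u_p+1)^*-1$.

Suppose a plate with parameter $\tau$ is approached from both sides, with offsets $\alpha$ and $\alpha'$. The two reaches add up to $N-1$. So the two extra lengths and the thickness add up to at most 1 exactly when
$$\alpha+\tau+\alpha'\le0.\tag{4}$$

**From a labeling to a packing:** Suppose $(\ell_p)$ satisfies all constraints. Pack blocks of profit $P$ outside $K$, and make every slot regular. Use the master label $\ell_p$ at $u_p$ and $u_p+2$, the label $-\ell_p$ at $v_p$, and 0 elsewhere. On both test paths of $p$ use $c=\ell_p-\ell_{\varphi_0(p)}$.

Consider a path. Let $\alpha$ and $\alpha'$ be the offsets of its first and last plates on the side of its lane, and let $\tau$ belong to its $X_1$ plate. Our choices give $\alpha+\tau+\alpha'=0$. Give the $X_2$ and $X_4$ plates of the path the label $-\alpha'$. Then (4) holds with equality in every slot approached from both sides.

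Place each plate at exactly its nominal depths. Within its slot, leave a margin $\Delta+\alpha\sigma$ on each side from which it is approached with offset $\alpha$. This is possible by (4), or, if it is approached from one side only, because $\Delta+\alpha\sigma\le2\Delta-\tau\sigma$.

By (G1), only plates at a common joint could overlap. By (1), one of any two such plates does not cover the slot of the other. It either stops before that slot or enters only the margin. So the packing is feasible, and its profit is $V$.

**Near-optimal packings have few empty slots:** A packing whose blocks have profit less than $P$ has profit less than $V-1/2$. We take $\varepsilon_1\le1/(2V)$, so for both parts of Lemma 1 it suffices to consider packings whose blocks have profit $P$. By Lemma 2 and Observation 2, we may assume that every plate lies in a slab parallel to it.

For $\theta\in(0,1)$, the *test planes* are the planes on which one coordinate lies in $\frac12+(\theta+\mathbb Z)h$. Each slot contains one test plane parallel to it. There are at most $\operatorname{vol}(K)/h$ plates. For random $\theta$, each misses all test planes parallel to it with probability at most $3\Delta/h$. By the choice of $\Delta$, we can fix $\theta$ so that every plate is cut by such a plane and no face of a plate lies in a test plane.

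A slot of $X$ *holds* a plate if that plate is for $X$, lies in the slab of $X$, and is cut by the test plane of the slot. A slot that holds no plate is *empty*. Let $E$ be the number of empty slots.

Consider the plates in the slab of $X$ that are cut by the test plane of one slot. Their large faces have total area at most $(1+\kappa)a_X$. If one of them is a plate for $X$, there is no room for another. Otherwise, all are for sheets of area at most $a_X/(1+\kappa)^2$, and their total profit is at most $a_X^2h/((1+\kappa)W)$. Hence the packing has profit at most $V-\Omega(Eh)$. This completes the proof of (i). In the situation of (ii) it gives $E=O(\varepsilon N)$.

**Locking the plates in place:** Define the index of a plate held in $X_3$ as the number $s\in\{0,\dots,N\}$ of test planes of the slots of $X_2$ that it crosses. It then crosses $N-s$ of those of $X_4$. Thus every held plate with reach $\rho$ crosses the test planes of the first $\rho$ slots of its neighbour.

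Two plates held in neighbouring sheets always overlap in the direction of their joint. This is because the joint has length at least $D$, and each plate is at most 1 shorter than its slab. Consequently, plates held in slots $i$ and $j$, numbered at the joint, cannot have reaches at least $j$ and at least $i$, respectively.

Call a held plate *long* at a joint if its reach there exceeds that of a regular plate in the same slot, and *short* if it is smaller. The last remark and (1) give:
$$\text{if slot } i \text{ of } X \text{ is long at its joint with } Y, \text{ then slot } \rho_X(i)+1 \text{ of } Y \text{ is empty or short there.}\tag{5}$$
Here both slots are numbered at that joint. In $X_0,\dots,X_3$, every irregular plate is long at one end and short at the other.

**Lemma 3.** *All but $O(E+1)$ master slots are regular.*

*Proof.* Consider the lock for $\pi$. Let master slot $i$ be long on the side of this lock, with $i\in\operatorname{dom}\pi$ and $\pi(i)<N$. Apply (5) repeatedly, and suppose that no empty slot is met.

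The slots $i,i^*,i,i^*$ of $X_1,X_2,X_3,X_4$ are in turn short at their entry. The plate in $X_4$ therefore has an index $s$ with $s^*>i$. As $f(i+1)>f(i)$, it is long at its exit. So slot $f(i)$ of $X_5$ is short at its entry, and hence long at its exit. Finally, master slot $f(i)^*+1=\pi(i)^*$ is short. Different $i$ visit different slots at each step. Hence this conclusion fails for at most $E'=E+1$ long slots in $\operatorname{dom}\pi$.

Now use entry numbers. Let $A$ and $A'$ be the disjoint sets of master slots that are long at the entry and at the exit, respectively. The two identity locks show that $i\mapsto i^*$ maps all but $E'$ elements of $A$ into $A'$, and all but $E'$ elements of $A'$ into $A$. Therefore
$$|A'|\le|A|+E',\qquad |A|\le(N+E')/2.$$
The lock for $\pi_j$ followed by the lower lock gives $|\pi_j(A)\setminus A|\le2E'$. Remove at most $E'$ elements from $A$ to obtain a set of size at most $N/2$, and apply Theorem 3:
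$$(1+\gamma)(|A|-E')\le|A|+2dE'.$$
So $|A|$ and $|A'|$ are $O(E')$. Every other master slot is empty or regular. ∎

**Lemma 4.** *All but $O(E+1)$ paths consist of regular slots.*

*Proof.* Consider the path of $i$ in a wire. For $|a-i|\le10$, assign *level* $a$ to the slots
$$X_0:a,\quad X_1:a,\quad X_2:a^*,\quad X_3:a,\quad X_4:a^*,\quad X_5:f(a),\quad X_0:f(a)^*,$$
treating the two ends of the lane separately. The slots of the path have levels between $i$ and $i+2$.

By (2), $f$ and $g$ grow in unit steps at the levels within 9 of $i$. At these levels, an irregular plate in $X_4$ or $X_5$ is therefore also long at one end and short at the other. Moreover, each application of (5) changes the level by at most 1.

If the path has an irregular plate outside $X_0$, follow (5) from its long end. Within five steps we reach an empty slot or an irregular master slot. So every path that is not entirely regular can be charged to an empty slot or an irregular master slot at a level within 7 of $i$. The paths of one wire are at least 50 apart, and there are $O(1)$ wires. Each slot is thus charged $O(1)$ times, and Lemma 3 finishes the proof. ∎

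**From a packing to a labeling:** Suppose a regular slot is approached from both sides by regular plates. By (1), its plate crosses their test planes. It also overlaps each of them in the direction of their joint. So it must lie between their ends, and (4) holds.

On a path of regular slots, add the three inequalities (4). The labels in $X_2$ and $X_4$ cancel, leaving $\alpha+\tau+\alpha'\le0$. Here $\alpha,\alpha'$ are the offsets of the two master plates, and $\tau$ belongs to the $X_1$ plate.

Let $\ell_p$ be the label in slot $u_p$ if that slot is regular, and any element of $L_p$ otherwise. For a map in (3), we have $\tau=0$. Its upper path says that the two master labels have sum at most 0, and its lower path says that the sum is at least 0. When the relevant paths are regular, slot $v_p$ therefore has label $-\ell_p$, slot $u_p+2$ has label $\ell_p$, and $\ell_p=\ell_{\varphi_j(p)}$.

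Suppose also that slot $u_p+1$ and both test paths of $p$ are regular. Let $c,c'\in S_p$ be the values used on the upper and lower test path. The two paths give
$$c'\le\ell_p-\ell_{\varphi_0(p)}\le c,$$
and (4) at slot $u_p+1$ gives $c\le c'$. Hence $\ell_p-\ell_{\varphi_0(p)}=c\in S_p$.

Each path and each master slot is needed for $O(1)$ constraints. By Lemmas 3 and 4, the labeling violates $O(E+1)=O(\varepsilon m+1)$ constraints.

Finally, regular master slots hold plates of pairwise different types. For small $\varepsilon_1$ and large $m_0$, there are at least $N/2\ge m$ of them. This proves (ii), and with it Lemma 1. ∎

## 4 Proof of the Mould Lemma

Translate $K$ into $[0,w]^3$, with $w$ an integer, so that its cubes have integer vertices. Let $c_1,\dots,c_M$ be the unit cells of $C=[0,w]^2$, in lexicographic order. The part of $K$ over $c_t$ is $c_t\times[\alpha_t,\beta_t]$. For an empty column put $\alpha_t=\beta_t=0$.

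The cavity will lie between the tips of two *needles* in each column. The other blocks fix where the needles stand.

**The blocks:** The base of the bin is $[-2w,3w]^2$. It contains the squares $Q^-=[0,3w]^2$ and $Q^+=[-2w,w]^2$, which meet in $C$. Put
$$R_t=(Q^-\setminus C)\cup c_t\cup\dots\cup c_M.$$
Let $W_s$ be the rectangle spanned by the lower left corner of $c_s$ and the point $(3w,3w)$. In particular, $W_1=R_1=Q^-$. For $s\ge t$, the region $R_t$ can be dissected into $W_s$ and strips of width 1 that run to the line $x=3w$ or $y=3w$. Every piece has a side of length at least $2w$.

The bin is divided into horizontal *layers*. Starting from the floor, there is one *lower layer* for each pair $(t,s)$ with $1\le t\le s\le M$, in lexicographic order. Then comes a *middle layer* that ends at $z=0$. Above it are a second middle layer and the *upper layers*, in mirror order. Each block type *spans* an interval of layers.

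- The *lower fillers* of layer $(t,s)$ span that layer. Their bases are the pieces of the dissection of $R_t$ that uses $W_s$. The filler with base $W_s$ is the *witness* of the layer.
- The *lower needle* of $c_t$ has base $c_t$. It spans the layers from the top of layer $(t,M)$ to $z=0$.
- A *pillar* has a $w\times w$ base. It spans the layers from the top of the last lower layer to the ceiling.
- Upper fillers, upper needles and a second kind of pillar are defined symmetrically, using $(x,y)\mapsto(w-x,w-y)$ and reversing the order of the layers.
- A *post* has a $w\times w$ base and spans all layers.

One copy of each filler and needle, eight pillars of each kind and eight posts tile the bin. We call this the *intended* packing.

Let $q$ be the number of layers, $b=q+1$ and $U=2qw$. Give the $i$-th layer thickness $e_i=U(b^{q+2}+b^i)$, and let $H=\sum_ie_i$. For nonnegative integers $n_i$,
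$$\sum_in_ie_i=H\quad\text{implies}\quad n_1=\dots=n_q=1.\tag{6}$$
Indeed, the leading terms force $\sum_in_i=q$, and the rest is uniqueness of base-$b$ expansions. It follows that different sets $\mathcal L$ of layers have different total thicknesses $e(\mathcal L)$. These differ by at least $U$.

The heights defined so far are *nominal*. The actual lower needle of $c_t$ is longer by $\alpha_t$, and the actual upper needle over $c_t$ is shorter by $\beta_t$. The intended packing then leaves exactly $K$ free.

From now on, a *line* is a vertical line that avoids the grid and all side faces of packed blocks. Every block is taller than $Ub^{q+2}$, so a line meets at most $q$ blocks. Their nominal heights add up to a multiple of $U$ that is at most $H+qw$, hence at most $H$. So the nominal volume of any packing is at most the volume of the bin.

**The profits:** We rank packings lexicographically by four linear objectives:

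1. largest nominal volume;
2. largest number of witnesses;
3. largest number of pillars;
4. smallest volume of fillers.

Only finitely many multisets of blocks fit into the bin, and the first objective is positive on every block. So there are positive integer profits that induce this ranking. Let $P$ be the largest profit of a packing.

**Horizontal positions:** Take a packing of profit $P$. We go through the objectives in order. The intended packing attains the best value at each stage, which proves (i).

By the first objective, the nominal heights on every line add up to $H$. By (6), *the blocks on every line span each layer exactly once*. We do not yet know their vertical order. In particular, blocks that span a common layer have projections with disjoint interiors.

Only fillers end at the top of a lower layer. So a line through a lower filler meets fillers of all earlier layers. The only filler of the first layer has a $3w\times3w$ base, and at most one copy fits. All lower fillers project into its projection. Two rectangles with both sides at least $2w$ cannot lie disjointly in such a square, so each lower layer has at most one witness. The same holds for upper layers. By the second objective, every lower and upper layer has its witness.

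Let $Q'$ and $Q''$ be the projections of the witnesses of the first and last layers. A pillar of the first kind needs fillers in all lower layers, and it spans the last layer. So it projects into $Q'\setminus Q''$. Likewise, a pillar of the second kind projects into $Q''\setminus Q'$. Each of these sets has area at most $8w^2$, with equality only if the two squares lie in opposite corners of the base.

By the third objective, after horizontal reflections we have $Q'=Q^-$ and $Q''=Q^+$, and the pillars cover $Q^-\setminus C$ and $Q^+\setminus C$. Lines outside $C$ therefore meet no needles. Lines through $C$ meet no pillars or posts.

For $s<M$, only fillers begin at the top of layer $(t,s)$. Hence the union $R'_t$ of the projections of the fillers of layer $(t,s)$ does not depend on $s$. It lies in $Q^-$, and it contains $Q^-\setminus C$ because of the pillars. For every $s\ge t$ it also contains a translate of $W_s$. Every translate of $W_s$ inside $Q^-$ covers $c_s$, so $R'_t\supseteq R_t$.

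The upper layers are symmetric, and the fourth objective gives $R'_t=R_t$ for all $t$. Thus every line through $c_t$ meets the lower and the upper needle intended for $c_t$.

**Vertical positions:** Let $Z$ be a block or a box in the free space. Take a line through $Z$, and let $\mathcal L(Z)$ be the set of layers spanned by the blocks below $Z$ on this line. At most one block on the line is shorter than its nominal height, and by at most $w$. So the height of the bottom of $Z$ above the floor is within $w$ of $e(\mathcal L(Z))$. As $U>2w$, the set $\mathcal L(Z)$ does not depend on the line.

Every filler has a side of length at least $2w$, so it meets a line outside $C$. There all heights are nominal. Hence the bottom of a filler $F$ is exactly $e(\mathcal L(F))$ above the floor.

For a lower filler $F$, such a line meets only lower fillers and one pillar. So $\mathcal L(F)$ contains either none or all of the middle and upper layers. Call $F$ *low* in the first case. Similarly, for an upper filler $G$, the set $\mathcal L(G)$ contains either all or none of the lower and middle layers. Call $G$ *high* in the first case.

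After a vertical reflection, the filler with base $Q^-$ is low. Every upper filler on a line through $C$ is then above it, and so is high. In particular, the filler with base $Q^+$ is high. Every lower filler on a line through $C$ is below that one, and so is low. Therefore a line through $C$ meets, from bottom to top, its lower fillers, its two needles in some order, and its upper fillers.

Now let $Z$ be a free box with a horizontal side longer than 1. Lines outside $C$ are completely filled, so $Z$ projects into $C$, and it meets the interiors of at least two columns. Since the fillers have exact positions, $Z$ cannot lie directly between two fillers, or between a filler and the floor or ceiling. On each of its lines it is therefore next to a needle.

Let $\mathcal D_t$ and $\mathcal U_t$ be the sets of layers spanned by the lower and the upper needle over $c_t$. Let $\mathcal L_0$ be the set of layers below $z=0$. If $Z$ meets a line through $c_t$, the symmetric difference of $\mathcal L(Z)$ and $\mathcal L_0$ is one of
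$$\emptyset,\qquad \mathcal D_t,\qquad \mathcal U_t,\qquad \mathcal D_t\cup\mathcal U_t.$$
The sets $\mathcal D_t$ are distinct nonempty subsets of $\mathcal L_0$, and the sets $\mathcal U_t$ are distinct nonempty subsets of its complement. So for two different cells the only common value is $\emptyset$, and $\mathcal L(Z)=\mathcal L_0$.

Thus, in each column $c_t$ that it meets, $Z$ lies above the lower fillers and the lower needle, and below the upper needle and the upper fillers. Adding the actual heights shows that its $z$-range lies in $[\alpha_t,\beta_t]$. Hence $Z\subseteq K$, which proves (ii). ∎
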